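\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{The minimax price of unknown variances in multisample heteroscedastic non-parametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean curve is to be estimated from $N$ noisy replicates observed at $M$ points. The noise is Gaussian and is decorrelated by a known orthogonal transform, but its $M$ variances are unknown and unrestricted. The price of this ignorance is the smallest factor within which one estimator matches the known-variance minimax $L_2$ risk for every variance profile. We prove that, for $N\geq4$, the largest price over all bounded symmetric convex classes is $M^{\Theta(1/N^2)}$, up to powers of $\log M$. Hence of the order of $\sqrt{\log M/\log\log M}$ replicates are necessary and sufficient for a polylogarithmic price on every such class. This is far too few to estimate all the variances within such a factor. For non-convex classes, or under a sup-norm loss, the exponent can be of order $1/N$ or larger. The estimator depends on the class and is obtained by minimax duality, not by an explicit algorithm.
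\end{abstract}

{\bf keywords.-} functional mixed effects models; minimax risk; unknown variances; replicates; convex classes.

\section{Introduction}

In mass spectrometry and in many other functional data problems, the variability between individuals changes sharply with position and scale. Wavelet-based functional mixed models \citep{MC06,AS07} describe this by giving each coefficient its own variance. There are then as many nuisance parameters as sampling points, and one relies on the replicates to learn them.

Building on \citet{AS05}, \citet{GLP15} estimate each variance by its empirical version and use it to threshold the corresponding averaged coefficient. Their simulations show a large gain over homoscedastic thresholding. Their risk bound over Besov classes does not describe this gain, since it involves only the largest variance. This leaves a basic question open. Can one estimator do nearly as well, \emph{for every variance profile}, as a statistician who is told the profile, and how many replicates does this take? Empirical variances suggest a pessimistic answer. With $M$ coefficients and a fixed number $N$ of curves, some variance is typically underestimated by a factor of order $M^{2/(N-1)}$. It takes of the order of $\log M/\log\log M$ curves to make this factor polylogarithmic.

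The question is classical for parametric means: see \citet{NS48} for a common mean, and \citet{FR78} and \citet{CC88} for linear models of fixed dimension. For a common mean and a single observation per variance, see \citet{CDKL14}, \citet{CV24} and \citet{HSS26}. Sparse means with unknown variances are studied by \citet{BG26}. Each of these works concerns a particular model for the mean. Minimax theory for large families of classes \citep{DLM90,DJ98,Ne22} takes the variances to be known or equal, and for unequal known variances the general bounds of \citet{Ha26} do not determine the risk. We know of no earlier comparison of known and unknown variance profiles over general classes.

In this work we make this comparison for all bounded symmetric convex classes under squared $L_2$ loss. These include Besov, Sobolev, H\"older and bounded variation balls, and the class need not be related to the basis that decorrelates the noise. For $N\geq4$, the price of unknown variances on the least favorable class lies between
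\[
c\,(\log M)^{-1/2}M^{2/(N^2+4N)}\qquad\text{and}\qquad C(\log M)^{65}M^{C/N^2}.
\]
The exponent therefore decreases like $1/N^2$, and not like $1/N$. The proof never computes the known-variance risk. It shows directly that a prior which is hard when the variances are hidden forces that risk to be large.

Section 2 describes the model and states the lower and upper bounds. Section 3 derives the required number of replicates, shows that convexity and the $L_2$ loss both matter, and explains the exponent. The proofs are in the Appendix.

\section{Regression model with unknown variances and main results}

\subsection{Functional model}

The data are
\[
Y_i(t_j)=\mu(t_j)+E_i(t_j),\qquad i=1,\ldots,N,\quad t_j=j/M,\quad j=1,\ldots,M,
\]
where the $E_i$ are independent copies of a centered Gaussian process. Let $\mathbf W$ be a known orthogonal matrix, for instance a discrete wavelet transform or the identity. For a function $g$, we write $g_1,\ldots,g_M$ for the entries of $M^{-1/2}\mathbf W(g(t_j))_{j}$ and call them the coefficients of $g$. As in \citet{GLP15}, we assume that $\mathbf W$ decorrelates the noise. The coefficients of the observed curves are then independent, with
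\begin{equation}\label{model}
d_{ik}\sim\N(\mu_k,\sigma_k^2),\qquad i=1,\ldots,N,\quad k=1,\ldots,M.
\end{equation}
A \emph{profile} is an element of $(0,\infty)^M$. Nothing is assumed about the profile $\sigma^2=(\sigma_k^2)_k$.

\subsection{Minimax approach}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and scalar product of $L^2([0,1])$. We call a nonempty class of functions $\F$ a \emph{ball} if it is convex, symmetric ($\F=-\F$) and bounded for $\|\cdot\|$. For a profile $v$, let
\[
R(v)=R(\F,v)=\inf_{\widehat\mu}\sup_{\mu\in\F}\E\|\widehat\mu(X)-\mu\|^2,\qquad X\sim\N\big((\mu_k)_k,\diag\,v\big).
\]
By sufficiency, $R(\sigma^2/N)$ is the minimax risk in model (\ref{model}) when $\sigma^2$ is known. It includes the error made between the grid points.

The \emph{price of unknown variances} $\Lambda_{N,M}(\F)$ is the infimum of the numbers $\Lambda\geq0$ for which some estimator $\widehat\mu$, not depending on $\sigma^2$, satisfies
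\begin{equation}\label{price}
\E_{\mu,\sigma}\|\widehat\mu-\mu\|^2\leq\Lambda\,R(\sigma^2/N)\qquad\text{for all }\mu\in\F\text{ and all profiles }\sigma^2.
\end{equation}
We study $\Lambda^*_{N,M}$, the supremum of $\Lambda_{N,M}(\F)$ over all balls. Throughout, $M\geq3$, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Lower bound for the price}

\begin{theorem}\label{ThmInf}
In model (\ref{model}), for all $N\geq1$,
\[
\Lambda^*_{N,M}\geq c\,(\log M)^{-1/2}\,M^{2/(N^2+4N)}.
\]
\end{theorem}

Thus no fixed number of replicates avoids a polynomial loss on all balls. The ball used in the proof consists of step functions on the grid, so the loss is not a discretization effect.

\subsection{Bayes estimators of the functional effect}

By duality, the upper bound reduces to a bound on the risk of the posterior mean under an arbitrary joint prior on $(\mu,\sigma^2)$. We split the curves into batches and show that each batch contracts this risk.

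\begin{proposition}\label{PropBatch}
There are absolute constants $C_0$ and $M_0$ with the following property. Let $M\geq M_0$, and let the real number $A$ and the positive integer $\nu$ satisfy
\begin{equation}\label{cond}
(\log M)^2\leq A\leq M,\qquad \nu^2\log A\geq C_0\log M.
\end{equation}
Let $\F$ be a ball, and give $(\mu,\sigma^2)$ any finitely supported prior on $\F\times(0,\infty)^M$. Then the posterior mean $\widehat\mu$ based on $2\nu+3$ curves satisfies
\[
\E\|\widehat\mu-\mu\|^2\leq\frac2A\,\E\|\mu-\E\mu\|^2+A^{31}\RR,
\]
where $\RR=\E R(\sigma^2)+M^{-2}\{\E R(\sigma^2)^2\}^{1/2}$.
\end{proposition}

The essential point is the square on $\nu$ in (\ref{cond}). Estimating all the variances within a factor $A$ would require $\nu\log A$ to be at least of order $\log M$.

\subsection{Upper bound for the price}

\begin{theorem}\label{ThmSup}
In model (\ref{model}), let $N\geq4$ and let $\F$ be any ball. There is an estimator $\widehat\mu$, which depends on $\F$ but not on $\sigma^2$, such that for every profile $\sigma^2$,
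\[
\sup_{\mu\in\F}\E_{\mu,\sigma}\|\widehat\mu-\mu\|^2\leq C(\log M)^{65}\,M^{C/N^2}\,R(\sigma^2/N).
\]
\end{theorem}

The proof uses only that $g\mapsto(g_k)_k$ is linear and that the loss is a squared norm in a separable Hilbert space. The theorem therefore also holds for arbitrary fixed designs and for linear inverse problems. We have not optimized the constants or the power of the logarithm, and the proof gives no practical algorithm.

\section{Number of replicates}

\subsection{A necessary and sufficient condition}

The next result follows at once from Theorems \ref{ThmInf} and \ref{ThmSup}.

\begin{corollary}
Let $M\to\infty$ and $N=N(M)\geq4$. Put $N_M=\sqrt{\log M/\log\log M}$.
\begin{enumerate}
\item $\Lambda^*_{N,M}=(\log M)^{O(1)}$ if and only if $\liminf N/N_M>0$.
\item If $N=o(N_M)$, then $\log\Lambda^*_{N,M}\asymp(\log M)/N^2$.
\item $\Lambda^*_{N,M}=M^{o(1)}$ if and only if $N\to\infty$.
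\end{enumerate}
\end{corollary}

The sufficiency statements apply to every ball, and in particular to the Besov classes of \citet{GLP15}, with noise decorrelated in the wavelet domain, in the time domain or in any other known basis. The necessity statements concern the least favorable ball. A given class may have a much smaller price.

\subsection{Role of the class and of the loss}

Definition (\ref{price}) makes sense for other classes and losses, and the exponent $1/N^2$ then fails.

\begin{proposition}\label{PropFail}
For all $N\geq1$, the price of unknown variances is at least $cM^{2/N}/\log M$ in each of the following cases:
\begin{enumerate}
\item for some ball, under the loss $\max_k(\widehat\mu_k-\mu_k)^2$;
\item for some finite symmetric class, under the loss $\|\widehat\mu-\mu\|^2$.
\end{enumerate}
\end{proposition}

So Theorem \ref{ThmSup} cannot come from a reduction to known variances that ignores the class and the loss. We do not know whether symmetry can be dropped.

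\subsection{Origin of the exponent}

We give an informal account. Call a coefficient \emph{falsely precise} if its empirical variance is too small by a large factor $T$. This has probability about $T^{-N/2}$. Suppose that two pairs $(\mu,\sigma^2)$ and $(\mu',\sigma'^2)$ explain the same data, that both profiles have a small known-variance risk, and that $\mu$ and $\mu'$ are far apart. Each pair must then regard as falsely precise some coefficient on which the other relies.

In the $L_2$ problem, it is enough to consider data that are typical for one of the two pairs. For that pair, a falsely precise coefficient must be one of about $L=T^{N/2}$ candidates. By convexity, these candidates must conflict with different trusted coefficients, since otherwise they could be averaged away. Each trusted coefficient then has only a share $1/L$ of the influence, and the other pair can dismiss it only through a variance error of order $L$. This has probability about $L^{-N/2}=T^{-N^2/4}$, and it must occur somewhere among $M$ coefficients. Hence $\log T$ is of order $(\log M)/N^2$.

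The proof of the upper bound borrows three ideas from elsewhere. We control data-dependent choices by mutual information, as do \citet{RZ16} and \citet{XR17}. We reveal only those events that are conditionally likely, as in the heavy-query argument of \citet{BM09}. We also decompose a function by increasing complexity, in the spirit of the regularity lemma of \citet{FK99}.

\section{Appendix}

We write $\ell=\log M$.

\subsection{Proof of Theorem \ref{ThmInf}}

Functions that are constant on the intervals $((j-1)/M,j/M]$ satisfy $\|g\|^2=\sum_kg_k^2$. It is therefore enough to construct a ball in $\mathbb R^M$ with the Euclidean loss. For $a\geq2$, put
\[
L=\lceil16(ea)^N\rceil,\qquad\zeta=2(ea\sqrt L)^N,\qquad G=\lceil64\zeta\rceil+1.
\]
Then $G(2L+1)\leq(C_1a)^{(N^2+4N)/2}$ for an absolute constant $C_1$. Take $a=M^{2/(N^2+4N)}/C_1$. If $a<2$, the theorem follows from $\Lambda^*_{N,M}\geq1$. So we assume $a\geq2$, and then $G(2L+1)\leq M$.

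\paragraph{The ball.} Consider the arrays $(x_{gl})_{g\leq G,\,l\leq L}$ with $|x_{gl}|\leq a$ whose row sums $z_g=\sum_lx_{gl}$ satisfy $\sum_g|z_g|\leq a$. The corresponding coefficient vector consists of two copies of each $\delta x_{gl}$, one copy of each $z_g$, and zeros. Here $\delta^2=1/(2GLa^2)$, so the copies of the $\delta x_{gl}$ have total squared norm at most $1$. These vectors form a ball. From now on we divide the observations of $\delta x_{gl}$ by $\delta$.

\paragraph{The prior.} A row is \emph{active} if $x_{gl}=a/L$ for all $l$, and the two copies of each $x_{gl}$ have variances $(1/L,a^2)$. A row is \emph{inactive of type $l$} if the same holds except at position $l$, where $x_{gl}=a/L-a$ and the variances are $(a^2,1)$. So $z_g=a$ for an active row, and $z_g=0$ for an inactive one. One uniformly chosen row is active, and the others are inactive with independent uniform types. The zero coefficients have variance $1$. The coefficients $z_g$ have a common variance that we let tend to infinity. As the parameter set is bounded, the Bayes risk converges to the one obtained by discarding their observations.

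\paragraph{Known variances.} For each profile in the support of the prior, summing the more precise copies gives unbiased Gaussian estimators $\widetilde z_g$ with variance at most $2$. The projection $\widehat z$ of $\widetilde z$ on the $\ell_1$ ball of radius $a$ satisfies
\[
\sum_g(\widehat z_g-z_g)^2\leq\sum_g(\widetilde z_g-z_g)(\widehat z_g-z_g)\leq2a\max_g|\widetilde z_g-z_g|.
\]
Estimating the other coefficients by $0$, we get $R(\sigma^2/N)\leq Ca\sqrt\ell$.

\paragraph{Unknown variances.} Let $P$ and $Q$ be the laws of the data of an active row and of an inactive row of uniform type. Then $dQ/dP=L^{-1}\sum_l\rho_l\lambda_l$, where $\rho_l$ and $\lambda_l$ are the likelihood ratios of the first and second copies at position $l$. Let $y\in\mathbb R^N$ be the observations of the relevant copy minus $a/L$, and let $|\cdot|$ be the Euclidean norm. Using $|u+w|^2\leq2|u|^2+2|w|^2$,
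\begin{align}
\rho_l&=(a\sqrt L)^{-N}\exp\Big(\frac{L|y|^2}2-\frac{|y+a\one|^2}{2a^2}\Big)\geq(ea\sqrt L)^{-N},\notag\\
\lambda_l&=a^N\exp\Big(\frac{|y|^2}{2a^2}-\frac{|y+a\one|^2}2\Big)\leq(ea)^N.\label{lr}
\end{align}
Under $P$ the $\lambda_l$ are independent with mean $1$, so their average has variance at most $(ea)^N/L\leq1/16$. It is therefore at least $1/2$ with probability at least $3/4$. Hence $Z=dP/dQ$ satisfies $P(Z\leq\zeta)\geq3/4$.

The posterior probability that row $g$ is active is $p_g=Z_g/\sum_{g'}Z_{g'}$. Suppose that row $1$ is active. By symmetry, the Bayes risk for $z$ is $a^2\E(1-p_1)$. The sum $\sum_{g\geq2}Z_g\one\{Z_g\leq\zeta\}$ has mean at least $3(G-1)/4$ and variance at most $\zeta(G-1)$. So it is at least $(G-1)/2\geq32\zeta$ with probability at least $3/4$. Thus $p_1\leq1/32$ with probability at least $1/2$, and the Bayes risk exceeds $a^2/3$. The price of this ball is therefore at least $ca/\sqrt\ell$. \qed

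\subsection{Preliminaries for the upper bound}

For a function $g$ and a profile $v$, put
\[
|g|_v^2=\sum_k\frac{g_k^2}{v_k},\qquad\kappa_v(g)=\sum_k\log\Big(1+\frac{g_k^2}{v_k}\Big).
\]
We use the same notation for vectors. The function $\psi(x)=\sqrt{\log(1+x^2)}$ increases on $(0,\infty)$ while $\psi(x)/x$ decreases. So $\psi$ is subadditive, and by Minkowski's inequality so is $\sqrt{\kappa_v}$.

\paragraph{Known-variance risk.} Since one can add noise, $R$ is nondecreasing. Rescaling and the inclusion $\F\subset a\F$ for $a\geq1$ then give
\begin{equation}\label{R1}
R(a\F,v)\leq a^2R(v),\qquad R(v)\leq R(w)\max_k(1\vee v_k/w_k).
\end{equation}
For $g\in a\F$, the two functions $\pm g/(a\vee|g|_v)$ lie in $\F$, and every test between them has average error at least $\PP(\N(0,1)>1)>1/7$. Hence
\begin{equation}\label{R2}
\|g\|^2\leq7R(v)\,(a^2+|g|_v^2)\qquad(g\in a\F,\ a\geq1).
\end{equation}
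In particular $R$ is positive unless the norm vanishes on $\F$, a trivial case that we exclude.

\paragraph{Empirical variances.} Let $S_k\sim\sigma_k^2\chi^2_\nu/\nu$ and $U_k=\sigma_k^2/S_k$. The Chernoff bound $\PP(U_k>u)\leq(e/u)^{\nu/2}$ and Jensen's inequality give, respectively,
\begin{equation}\label{chi}
\E U_k^{\nu/4}\leq2e^{\nu/4},\qquad\E\exp\{S_k/(4\sigma_k^2)\}\leq\sqrt2.
\end{equation}
The second bound implies $\E\max_k(S_k/\sigma_k^2)^4\leq C\ell^4$.

\paragraph{Information.} We write $\I(V;U\mid\A)$ for conditional mutual information, averaged over $\A$. The Donsker--Varadhan inequality states that, for a function $\Gamma$ that may depend on $\A$,
\begin{equation}\label{DV}
\E\,\Gamma(V,U)\leq\I(V;U\mid\A)+\E\log\int e^{\Gamma(V,u)}\,\PP(U\in du\mid\A).
\end{equation}
If $\xi\sim\N(0,\diag\,\sigma^2)$ given $\A$, we take $\Gamma=\lambda\sum_ku_k\xi_k$ and optimize over $\lambda$. For every random vector $u$, this gives
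\begin{equation}\label{DVG}
\Big|\E\sum_ku_k\xi_k\Big|^2\leq2\,\I(u;\xi\mid\A)\;\E\sum_ku_k^2\sigma_k^2.
\end{equation}

\paragraph{Conventions.} Until the end of Section \ref{secBatch} we assume the hypotheses of Proposition \ref{PropBatch}. The constants $C$ do not depend on $C_0$ or $M_0$, which are taken large enough. In particular $\nu\geq\sqrt{C_0}$ is large and $C\ell\leq A$. We put
\[
\epsilon=M^{-20},\qquad n=\lceil40\ell\rceil,\qquad m=\nu/16,\qquad\tau=A^{-2},\qquad\kappa=\kappa_{A^{21}\sigma^2},
\]
so that $2^{-n}M\leq\epsilon/4$. Let $\K\subset2\F$ be twice the symmetric convex hull of the functions in the support of the prior. All functions below lie in the finite-dimensional span of the compact set $\K$. Conditional expectations and measurable optimizers are therefore well defined.

The first lemma uses the known-variance risk to describe a random function with little information.

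\begin{lemma}\label{LemDesc}
Let $g$ be a bounded random function with values in $a\F$, where $a\geq1$, and let $v$ be an $\A$-measurable profile. Put $V=(g_k+\sqrt{Av_k}\,Z_k)_k$, where $Z$ is standard Gaussian and independent of $(g,\A,U)$ for some random variable $U$. Then
\[
\E\|g-\E(g\mid\A,V)\|^2\leq a^2A\,\E R(v),\qquad\I(V;U\mid\A)\leq\epsilon+\frac{C\ell}{\log A}\,\E\kappa_v(g).
\]
\end{lemma}

\begin{proof}
Given $\A$, the Bayes risk is at most $R(a\F,Av)$, so the first bound follows from (\ref{R1}).

Let $q$ be the mixture of $\N(0,1)$ and the standard Cauchy law, with weight $p=\epsilon/(2M)$ on the latter. Bounding $q$ from below by each of its components gives
\[
\mathrm{KL}(\N(x,1)\,\|\,q)\leq\min\{x^2/2+2p,\ \log(1/p)+\log(2+x^2)\}.
\]
Now $\I(V;U\mid\A)\leq\I(V;g\mid\A)$. This is at most the expected sum of these divergences at $x^2=y_k/A$, where $y_k=g_k^2/v_k$. If $y_k\leq A$, we use the first term of the minimum and $y_k/A\leq\log(1+y_k)/\log A$. If $y_k>A$, the second term is at most $(C\ell/\log A)\log(1+y_k)$, because $A\leq M$.
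\end{proof}

\subsection{Two explanations of the same data}

Write $\Omega=(\mu,\sigma^2)$. From the $2\nu+3$ curves we form one observation $X=(\mu_k)_k+\xi$, and two vectors $S^0$ and $S$ of empirical variances with $\nu$ degrees of freedom. These three are independent given $\Omega$. Let $s_k$ be $S_k$ rounded up to an integer power of $2$. We keep only $(X,S^0,s)$, which can only increase the Bayes risk.

Let $\Omega'=(\mu',\sigma'^2)$ be drawn from the posterior, conditionally independently of $\Omega$. Put $\xi'=X-(\mu'_k)_k$ and
\[
h=\mu-\mu'\in\K,\qquad b=\E(h\mid\Omega).
\]
Then $h_k=\xi'_k-\xi_k$, and the Bayes risk equals $\frac12\E\|h\|^2$.

Let $\Delta=\{k:s_k<\sigma_k^2/A\}$ be the set of coefficients that are falsely precise for $\Omega$. We define a corrected profile $\alpha$. For $k\notin\Delta$, put $\alpha_k=s_k$. For $k\in\Delta$, draw $\alpha_k$ independently from the law of $s_k$ given $\Omega$ and given $\sigma_k^2/A\leq s_k\leq4\sigma_k^2$. Put $T_k=\alpha_k/s_k$. This is a power of $2$, and $\Delta=\{k:T_k>1\}$. By construction, (\ref{R1}) and (\ref{chi}),
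\begin{equation}\label{alpha}
\sigma^2/A\leq\alpha\leq s\vee4\sigma^2,\qquad\E R(\alpha)+\E R(S^0)\leq C\ell\,\RR.
\end{equation}

Let $\G$ be the $\sigma$-field generated by $(\Omega,S^0,\alpha)$. Given $\G$, the $s_k$ are independent. For a set $J\subset(0,\sigma_k^2/A)$, Bayes' formula gives
\[
\PP(s_k\in J\mid\G)\leq\frac{\PP(s_k\in J\mid\Omega)}{\PP(s_k\leq4\sigma_k^2\mid\Omega)}\leq2\,\PP(s_k\in J\mid\Omega).
\]
For $k\in\Delta$ we have $T_k\leq4U_k$ and $U_k>A$. Hence, by (\ref{chi}),
\begin{equation}\label{tail}
\E\big[(AT_k)^m\one\{k\in\Delta\}\mid\G\big]\leq2(4A)^mA^{-3m}\,\E U_k^{4m}\leq1.
\end{equation}

Define $\Delta',\alpha',T',\G'$ in the same way from $\Omega'$, with independent draws. Let $\Xi$ be the collection of all the variables defined in this subsection. Its law is unchanged when primed and unprimed variables are exchanged.

For random sets $D\subset\Delta$ and $D'\subset\Delta'$, define the partly corrected profile
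\[
v(D,D')=s\vee\alpha\one_D\vee\alpha'\one_{D'},\qquad\text{and put}\quad w=v(\Delta,\Delta')=\alpha\vee\alpha'.
\]
Call a pair $(\eta,\beta)$, with $0<\eta\leq1/e$ and $\beta>0$, \emph{admissible} if
\[
\E\big[(T_k/\eta)^{\beta+1}\one\{k\in\Delta\}\mid\G\big]\leq1\qquad\text{for all }k.
\]
Given such a pair, the costs of $D$ and $D'$ are
\[
L(D)=\E\sum_{k\in D}\log(T_k/\eta),\qquad L'(D')=\E\sum_{k\in D'}\log(T'_k/\eta).
\]
Both are at most $M$, by admissibility.

The next lemma is the main tool. It says that, after a suitable averaging, few corrections are needed on one side compared with the other.

\begin{lemma}\label{LemPrune}
Let $(\eta,\beta)$ be admissible. Let $g\in\K$, $D'\subset\Delta'$ and $V$ be random, with
\[
\E|g|^2_{v(\Delta,D')}\leq Q,\qquad L'(D')\leq L_0,\qquad\I(V;s\mid\G)\leq\iota,
\]
where $L_0>0$. There are a $\sigma$-field $\HH$ containing $\G$ and $V$, and a random set $D\subset\Delta$, such that $\bar g=\E(g\mid\HH)$ satisfies
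\[
\E|\bar g|^2_{v(D,D')}\leq(1+4\eta)Q,\qquad L(D)\leq3(\iota+2L_0)/\beta.
\]
The same holds with primed and unprimed variables exchanged.
\end{lemma}

\begin{proof}
If $Q=0$ we take $D=\emptyset$, so let $Q>0$. Write $v=v(\Delta,D')$ and $v_k=2^{j_k}\alpha_k$, with integers $j_k\geq0$. If $j_k\geq1$, then $k\in D'$, $v_k=\alpha'_k$ and $2^{j_k}\leq T'_k$. Given $\G$, the $j_k$ take finitely many values, since $\alpha'_k\leq4\sigma_k'^2$ on $\Delta'$ and the prior has finite support.

Knowing $\G$ and $V$, we ask questions of the form ``is $j_k=j$?'', with $j\geq1$. At each step we ask the first question not yet asked whose probability $p$ of a positive answer, given all that is known, is at least $\eta4^{-j}$. We stop when there is none, which happens after finitely many steps. Let $\HH$ be generated by $\G$, $V$ and the answers.

An answer has conditional entropy at most $p\log(e/p)\leq p\log(e4^j/\eta)$. By the chain rule, the entropy of all the answers given $(\G,V)$ is at most
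\[
\E\sum_{k:\,j_k\geq1}\log(e4^{j_k}/\eta)\leq2L'(D').
\]
Hence $\I(\HH;s\mid\G)\leq\iota_1:=\iota+2L_0$.

Put $\widetilde v_k=v_k$ if a question about $k$ had a positive answer, and $\widetilde v_k=\alpha_k$ otherwise. This profile is $\HH$-measurable. In the second case $\PP(j_k=j\mid\HH)<\eta4^{-j}$ for all $j\geq1$. So in both cases $\E(v_k\mid\HH)\leq(1+\eta)\widetilde v_k$. By the Cauchy--Schwarz inequality, $\bar g_k^2\leq\E(g_k^2/v_k\mid\HH)\,\E(v_k\mid\HH)$. The $\HH$-measurable weights $c_k=\bar g_k^2/\widetilde v_k$ therefore satisfy $\E\sum_kc_k\leq(1+\eta)Q$.

Let $\lambda=\iota_1/(\beta\eta Q)$ and
\[
\Gamma=\sum_{k\in\Delta}\min\{\lambda c_kT_k,\ \log(T_k/\eta)\}.
\]
Fix the weights and integrate over the law of $s$ given $\G$. Independence, admissibility and the inequality $e^{\beta\min(x,y)}\leq1+\beta xe^{\beta y}$ for $x,y\geq0$ show that the integral of $e^{\beta\Gamma}$ is at most $\exp(\beta\lambda\eta\sum_kc_k)$. By (\ref{DV}),
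\[
\E\Gamma\leq\iota_1/\beta+\lambda\eta(1+\eta)Q\leq3\iota_1/\beta.
\]

Let $D=\{k\in\Delta:\lambda c_kT_k>\log(T_k/\eta)\}$. Then $L(D)\leq\E\Gamma$. Moreover $v_k(D,D')\geq\widetilde v_k$ for $k\notin\Delta\setminus D$, and $v_k(D,D')\geq\widetilde v_k/T_k$ for all $k$. Therefore
\[
\E|\bar g|^2_{v(D,D')}\leq\E\sum_kc_k+\E\sum_{k\in\Delta\setminus D}c_kT_k\leq(1+\eta)Q+\frac{\E\Gamma}\lambda\leq(1+4\eta)Q.\qedhere
\]
\end{proof}

Since $v(D,\Delta')\geq v(D,D')$, the output of Lemma \ref{LemPrune} is a valid input for its primed version. The next two lemmas apply the two versions alternately.

\subsection{Two reductions}

The first reduction concerns a test function $f$ that carries little information. Against such an $f$, the error $h$ can be replaced by a function whose squared norm $|\cdot|_w^2$ is controlled by this information rather than by the dimension.

\begin{lemma}\label{LemLin}
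Let $f$ be a random function with $\E\|f\|^2\leq4$ and $\I(f;\Xi\mid S^0)\leq\iota$, where $\iota\geq\epsilon$. Put $\phi(x)=\langle f,x\rangle-3\tau\|x\|^2$ and $Q=A\ell\iota/\tau^4$. There is a random $g\in\K$ with
\[
\E|g|_w^2\leq Q\qquad\text{and}\qquad\E\phi(h)\leq\E\phi(g)+C\tau.
\]
\end{lemma}

\begin{proof}
Let $\gamma=1/(\tau Q)$. For a profile $v$, let $g(v)$ maximize $\phi(x)-\gamma|x|_v^2$ over $x\in\K$, and let $\Phi(v)$ be the maximum. Both are functions of $(f,v)$. Comparison with $x=0$ gives $\gamma|g(v)|_v^2\leq\|f\|^2/(12\tau)$. So $\E|g(v)|_v^2\leq Q$ for every random profile $v$.

\emph{Step 1: few corrections are enough.} Put $B=M^{21/(m-1)}$ and $\eta=1/(8nB)$. By (\ref{cond}), we have $m\geq13$ and $\eta^{-13}\leq A^m$. So $(\eta,12)$ is admissible, by (\ref{tail}).

Starting from $g(w)$ and $D'=\Delta'$, apply Lemma \ref{LemPrune} $n$ times, on alternate sides, with $V=f$. This is allowed because $\I(f;s\mid\G)$ and $\I(f;s\mid\G')$ are at most $\iota$, by the chain rule. Each application has three effects.
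\begin{itemize}
\item It turns a cost bound $L_0$ into $\iota/4+L_0/2$.
\item It does not decrease $\E\phi$, by Jensen's inequality, since $f$ is $\HH$-measurable.
\item It multiplies the expected squared norm by at most $1+4\eta$.
\end{itemize}
Since $(1+4\eta)^n\leq1+1/B$, we obtain sets $D,D'$ of cost at most $\iota$, and $\widetilde g\in\K$, with
\[
\E\phi(\widetilde g)\geq\E\phi(g(w)),\qquad\E|\widetilde g|^2_{v(D,D')}\leq\E|g(w)|_w^2+Q/B.
\]
Add to $D$ all $k$ with $T_k>B$, and to $D'$ all $k$ with $T'_k>B$. This preserves the last display. By (\ref{tail}), each cost increases by at most $M\eta^{-1}A^{-m}B^{1-m}\leq\epsilon$. The profile $v=v(D,D')$ now satisfies
\begin{equation}\label{near}
v\leq w\leq Bv,\qquad L(D)+L'(D')\leq4\iota,\qquad\E\Phi(w)-\E\Phi(v)\leq\gamma Q/B.
\end{equation}

\emph{Step 2: a linear statistic with small variance on both sides.} Take $g=g(v)$, so that $\E|g|_w^2\leq Q$, and put $u_k=g_k/v_k$. Concavity of $\phi$ and first-order optimality of $g$ give
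\begin{equation}\label{opt}
\phi(h)-\phi(g)\leq2\gamma\sum_ku_k(h_k-g_k)\leq2\gamma\sum_ku_k(\xi'_k-\xi_k).
\end{equation}
We also have $\Phi(w)\geq\Phi(v)+\gamma\sum_kg_k^2(v_k^{-1}-w_k^{-1})$. With (\ref{near}), this yields
\[
\E\sum_ku_k^2w_k=\E|g|_v^2+\E\sum_k\frac{w_k}{v_k}\,g_k^2\Big(\frac1{v_k}-\frac1{w_k}\Big)\leq2Q.
\]
By (\ref{alpha}), both $\E\sum_ku_k^2\sigma_k^2$ and $\E\sum_ku_k^2\sigma_k'^2$ are at most $2AQ$.

\emph{Step 3: this statistic depends little on the noise.} The vector $u$ is a function of $(f,s,v/s)$. Each $v_k/s_k$ is a power of $2$, equal to $1$ outside $D\cup D'$. Compare its law with the law that gives mass $1-p$ to $1$ and mass $p2^{-j}$ to $2^j$ for $j\geq1$, where $p=\epsilon/(2M)$. This bounds the entropy of $v/s$ by
\[
\epsilon+\E\sum_{k\in D\cup D'}\log\frac{v_k}{p\,s_k}\leq\epsilon+C\ell\,\{L(D)+L'(D')\}\leq C\ell\iota.
\]
Hence $\I(u;\xi\mid\Omega,S^0,s)\leq\iota+C\ell\iota$. Given $(\Omega,S^0,s)$, the law of $\xi$ is $\N(0,\diag\,\sigma^2)$. Both statements also hold with primes. By (\ref{DVG}), the expectation of the right side of (\ref{opt}) is at most $C\gamma\sqrt{A\ell\iota Q}=C\tau$.
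\end{proof}

The profile $w$ is the maximum of two profiles, and its known-variance risk may be far larger than that of either. The second reduction passes from $w$ to the single profile $\sigma^2$, and almost preserves the conditional mean given $\Omega$. The two factors $\nu$ in (\ref{cond}) correspond to the two halves of each round of its proof.

\begin{lemma}\label{LemComp}
Let $g\in\K$ be random, with $\E|g|_w^2\leq Q$. There is a random $g^*\in\K$ with $\E\|g^*\|^2\leq\E\|g\|^2$,
\[
\E\kappa(g^*)\leq C\ell\,(A^{-20}Q+\epsilon)\qquad\text{and}\qquad\E\|\E(g^*-g\mid\Omega)\|^2\leq A^{23}\RR.
\]
\end{lemma}

\begin{proof}
We use the pair $(\eta,\beta)=(1/A,m-1)$, which is admissible by (\ref{tail}). Starting from $g$ and $D'=\Delta'$, we perform $n$ rounds, each with two applications of Lemma \ref{LemPrune}. Since $(1+4/A)^{2n}\leq2$, the expected squared norms in that lemma remain at most $2Q$. Suppose that a round starts from $g^{(0)}$ and $D'$, with $L'(D')\leq L_0$.

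\emph{First half.} Apply Lemma \ref{LemPrune} with $V$ constant. We obtain $g^{(1)}$ and $D$, with $\E(g^{(1)}\mid\Omega)=\E(g^{(0)}\mid\Omega)$ and $L(D)\leq6L_0/\beta$. We have $v_k(D,D')\leq\alpha'_k$ for $k\notin D$, and $v_k(D,D')\leq T_k\alpha'_k$ for $k\in D$. Since $\log(1+Tx)\leq\log T+x$ for $T\geq1$ and $x\geq0$,
\begin{equation}\label{kap}
\E\kappa_{A^{20}\alpha'}(g^{(1)})\leq L(D)+2A^{-20}Q.
\end{equation}

\emph{Second half.} Let $V$ be given by Lemma \ref{LemDesc} for $g^{(1)}$, with $\A=\G'$ and $v=A^{20}\alpha'$. Then $\I(V;s\mid\G')$ is at most
\[
\iota=\epsilon+\frac{C\ell}{\log A}\Big(\frac{6L_0}\beta+2A^{-20}Q\Big).
\]
Apply the primed version of Lemma \ref{LemPrune} to $g^{(1)}$, $D$ and this $V$. We obtain $g^{(2)}$ and a new set $D'$. By (\ref{cond}), its cost is at most
\[
\frac3\beta\Big(\iota+\frac{12L_0}\beta\Big)\leq\frac{C\ell}{\beta^2\log A}L_0+C\ell(A^{-20}Q+\epsilon)\leq\frac{L_0}2+C\ell(A^{-20}Q+\epsilon).
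\]
The function $g^{(2)}$ is the conditional expectation of $g^{(1)}$ given a $\sigma$-field that contains $\G'$ and $V$. So Lemma \ref{LemDesc}, (\ref{R1}) and (\ref{alpha}) give
\begin{equation}\label{move}
\E\|g^{(2)}-g^{(1)}\|^2\leq4A\,\E R(A^{20}\alpha')\leq C\ell A^{21}\RR.
\end{equation}

Let $g^*$ be the output of the last round. It is obtained from $g$ by successive conditional expectations, so $\E\|g^*\|^2\leq\E\|g\|^2$. Only the second halves change the conditional mean given $\Omega$. By (\ref{move}), the total change has expected squared norm at most $Cn^2\ell A^{21}\RR\leq A^{23}\RR$.

The final cost is at most $2^{-n}M+C\ell(A^{-20}Q+\epsilon)$. The argument for (\ref{kap}), with the sides exchanged, gives $\E\kappa_{A^{20}\alpha}(g^*)\leq C\ell(A^{-20}Q+\epsilon)$. Finally,
\[
\kappa(g^*)\leq\kappa_{A^{20}\alpha}(g^*)+\sum_k\log_+\frac{\alpha_k}{A\sigma_k^2}.
\]
By (\ref{chi}) and (\ref{alpha}), the last sum has mean at most $CMe^{-A/8}\leq\epsilon$.
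\end{proof}

\subsection{Proof of Proposition \ref{PropBatch}}\label{secBatch}

We first show that the posterior mean has a small bias, in the sense that
\begin{equation}\label{bias}
\E\|b\|^2\leq A^{-1}\E\|h\|^2+A^{30}\RR.
\end{equation}
This is trivial if $\E\|h\|^2=0$. Otherwise we multiply the norm $\|\cdot\|$ by a constant, leaving the coefficients unchanged, so that $\E\|h\|^2=1$. All terms of (\ref{bias}) scale alike. Then $\E\|b\|^2\leq1$.

\paragraph{Two crude bounds.} We have $h_k^2/\sigma_k^2\leq2\xi_k^2/\sigma_k^2+2(\xi_k'^2/s_k)(s_k/\sigma_k^2)$. Also, (\ref{R2}) gives $\|h\|^2\leq7R(s)(4+2|\xi|_s^2+2|\xi'|_s^2)$. Exchangeability, (\ref{R1}), (\ref{chi}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{crude}
\begin{aligned}
\E\kappa(b)&\leq\E|h|^2_{\sigma^2}\leq CM,\\
\E\|b\|^4&\leq\E\|h\|^4\leq C\,\E\big[R(s)^2(1+|\xi|_s^2)^2\big]\leq C\ell^2M^2\,\E R(\sigma^2)^2.
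\end{aligned}
\end{equation}

\paragraph{Decomposition of the bias.} Let $K_j=2^jM^{-8}$, and let $J\leq C\ell$ be the first index with $K_J\geq M^{10}$. For $0\leq j\leq J$, let $b^j$ minimize
\[
\|b-x\|^2+\|b\|\sqrt{\kappa(x)/K_j}\qquad\text{over }x\in\tau^{-1}\K,
\]
with $b^j=0$ when $\|b\|=0$. This is a function of $\Omega$ alone. Put $e^j=b-b^j$. Comparison with $x=0$ gives $\|e^j\|\leq\|b\|$ and $\E\kappa(b^j)\leq K_j$. Comparison with $x=b$, together with (\ref{crude}), gives $\E\|e^J\|^2\leq(CM/K_J)^{1/2}\leq\tau^2$.

For $g\in\K$, we compare with $x=(1-\tau^2)b^j+\tau g\in\tau^{-1}\K$. Subadditivity of $\sqrt\kappa$ gives
\[
2\tau\langle e^j,g-\tau b^j\rangle\leq\tau^2\|g-\tau b^j\|^2+\|b\|\sqrt{\kappa(g)/K_j}.
\]
The same holds for $-g$, and $\|b^j\|\leq2\|b\|$. Therefore
\[
|\langle e^j,g\rangle|\leq3\tau\|b\|^2+\tau\|g\|^2+\frac{\|b\|}{2\tau}\sqrt{\kappa(g)/K_j}.
\]
Put $f^j=b^{j+1}-b^j=e^j-e^{j+1}$, so that $b=b^0+\sum_{j<J}f^j+e^J$. Then $f^j\in4\tau^{-1}\F$, $\E\|f^j\|^2\leq4$ and $\E\kappa(f^j)\leq6K_j$. For every random $g\in\K$,
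\begin{equation}\label{reg}
\E\langle f^j,g\rangle\leq6\tau+2\tau\E\|g\|^2+\tau^{-1}\sqrt{\E\kappa(g)/K_j}.
\end{equation}

\paragraph{The increments.} Fix $j<J$. Let $V$ be given by Lemma \ref{LemDesc} for $f^j$, with $\A$ generated by $S^0$ and $v=A^{21}S^0$. Put $f=\E(f^j\mid S^0,V)$. The ratios $\sigma_k^2/S_k^0$ are independent of $\Omega$, and $\log(1+ux)\leq(1\vee u)\log(1+x)$. So $\E\kappa_v(f^j)\leq CK_j$. Using also (\ref{R1}) and (\ref{alpha}), we get
\[
\E\|f\|^2\leq4,\qquad\E\|f-f^j\|^2\leq A^{27}\RR,\qquad\I(f;\Xi\mid S^0)\leq\iota:=C\ell K_j.
\]
Lemma \ref{LemLin} provides $g$ with $\E|g|_w^2\leq CA^9\ell^2K_j$ and $\E\phi(h)\leq\E\phi(g)+C\tau$. Lemma \ref{LemComp} then provides $g^*$ with
\[
\E\kappa(g^*)\leq C\ell^3A^{-11}K_j+C\ell\epsilon\leq\tau^4K_j.
\]
We apply (\ref{reg}) to $g^*$, and use $\langle x,y\rangle\leq\tau\|x\|^2+\tau^{-1}\|y\|^2$. Since $f^j$ is a function of $\Omega$, this gives
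\begin{align*}
\E\langle f^j,g^*\rangle&\leq7\tau+2\tau\E\|g\|^2,\\
\E\langle f^j,g-g^*\rangle&\leq4\tau+A^{25}\RR,\\
\E\langle f-f^j,g\rangle&\leq\tau\E\|g\|^2+A^{29}\RR.
\end{align*}
Adding these, we find $\E\phi(g)\leq11\tau+2A^{29}\RR$. Consequently
\[
\E\langle f^j,h\rangle=\E\phi(h)+3\tau+\E\langle f^j-f,h\rangle\leq C\tau+3A^{29}\RR.
\]

\paragraph{The first term.} If $\kappa(b^0)\leq1$, then $|b^0|^2_{A^{21}\sigma^2}\leq2$, and (\ref{R1}) and (\ref{R2}) give $\|b^0\|^2\leq A^{26}R(\sigma^2)$. The event $\kappa(b^0)>1$ has probability at most $M^{-8}$. By (\ref{crude}) and the Cauchy--Schwarz inequality, it contributes at most $M^{-2}\{\E R(\sigma^2)^2\}^{1/2}$ to $\E\|b^0\|^2$. Thus $\E\|b^0\|^2\leq A^{26}\RR$, and $\E\langle b^0,h\rangle\leq\tau+A^{28}\RR$.

\paragraph{Conclusion.} We also have $\E\langle e^J,h\rangle\leq\tau$. Summing all the terms,
\[
\E\|b\|^2=\E\langle b,h\rangle\leq C\ell(\tau+A^{29}\RR)\leq A^{-1}+A^{30}\RR,
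\]
which is (\ref{bias}).

We return to the original norm. By exchangeability, the Bayes risk $r=\frac12\E\|h\|^2$ equals $\E\langle\mu-\E\mu,h\rangle=\E\langle\mu-\E\mu,b\rangle$. Hence
\[
r\leq\frac1A\E\|\mu-\E\mu\|^2+\frac A4\E\|b\|^2\leq\frac1A\E\|\mu-\E\mu\|^2+\frac r2+\frac{A^{31}}4\RR,
\]
and the proposition follows. \qed

\subsection{Proof of Theorem \ref{ThmSup}}

We may assume that $M$ exceeds any given absolute constant. Indeed, we can append coefficients that vanish identically, and simulate their observations. This does not change $R$, and affects only the constant $C$. Fix a finitely supported prior, and put $\bar R=\E R(\sigma^2)$.

\paragraph{Initial batch.} Take four curves, with mean $X=(\mu_k)_k+\xi$ and empirical variances $S$. Here $\E U_k=3$. Define $h$ and $\xi'$ from a posterior draw, as before. Then (\ref{R2}), exchangeability and (\ref{R1}) give
\[
\E\|h\|^2\leq C\,\E\big[R(S)(1+|\xi|_S^2)\big]\leq C\bar R\;\E\Big[\Big(1+\sum_kU_k^{-1}\Big)\Big(1+\sum_kU_k\Big)\Big]\leq CM^2\bar R.
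\]
Moreover, for every $\sigma$-field $\A$ containing $S$,
\begin{equation}\label{second}
\E\Big[\E\big(R(\sigma^2)^2\mid\A\big)^{1/2}\Big]\leq\E R(S)+\E\frac{R(\sigma^2)^2}{R(S)}\leq CM\bar R.
\end{equation}

\paragraph{Further batches.} Let $\vartheta=63/64$, $A_j=M^{\vartheta^j}$ and $\nu_j=\lceil(C_0\vartheta^{-j})^{1/2}\rceil$. Batch $j=0,1,\ldots$ consists of $2\nu_j+3$ new curves. Let $r_j$ be the Bayes risk before batch $j$, so that $r_0\leq A_0^{32}\bar R$.

If $A_j\geq\ell^2$, then $(A_j,\nu_j)$ satisfies (\ref{cond}). We apply Proposition \ref{PropBatch} to the current posterior and take expectations, using (\ref{second}). If $r_j\leq A_j^{32}\bar R$, this gives
\[
r_{j+1}\leq2r_j/A_j+2A_j^{31}\bar R\leq4A_j^{31}\bar R\leq A_{j+1}^{32}\bar R.
\]
The initial batch and batches $0,\ldots,j$ use at most $C\vartheta^{-j/2}$ curves in total. We stop at the first $j$ for which $A_j<\ell^2$, or for which too few curves remain to form batch $j$. In the latter case $\vartheta^j\leq C/N^2$. So the Bayes risk with $N$ curves is at most
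\begin{equation}\label{bayes}
\max\{\ell^{64},M^{C/N^2}\}\;\E R(\sigma^2).
\end{equation}

If $N\leq\ell$, we use $R(\sigma^2)\leq\ell R(\sigma^2/N)$. If $N>\ell$, we average the curves within $N'=\lfloor\ell\rfloor$ groups of size $\lfloor N/N'\rfloor$, and apply (\ref{bayes}) to the group means. Their profile is at most $2\ell\sigma^2/N$, and $M^{C/N'^2}\leq C$. In both cases the Bayes risk is at most $\Lambda\,\E R(\sigma^2/N)$, with $\Lambda=C\ell^{65}M^{C/N^2}$.

\paragraph{From priors to one estimator.} We use the following case of the minimax theorem of \citet{Fa53}. Let $\Psi(x,y)$ be real valued, convex and lower semicontinuous in $x$ on a compact convex set, and affine in $y$ on a convex set. Then $\min_x\sup_y\Psi=\sup_y\min_x\Psi$.

Let $x$ range over the estimators with values in a closed norm ball of $L^2([0,1])$ containing $\F$. They form a weakly compact convex set in the Hilbert space of $L^2([0,1])$-valued maps that are square integrable for the standard Gaussian law on $\mathbb R^{NM}$. All the laws in (\ref{model}) are equivalent to this one. Each risk is convex, and lower semicontinuous in norm by Fatou's lemma, hence weakly lower semicontinuous.

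Let $y$ range over the finitely supported priors, and let $\Psi(x,y)$ be the average risk minus $\Lambda\,\E R(\sigma^2/N)$. We have shown that $\min_x\Psi(x,y)\leq0$ for every $y$. So one estimator has $\Psi\leq0$ for all priors. Taking point masses gives (\ref{price}). \qed

\subsection{Proof of Proposition \ref{PropFail}}

We again work in $\mathbb R^M$. Let $G$ be the largest odd integer with $2G+1\leq M$, and put $a=G^{1/N}/e$, so that $a^2\geq cM^{2/N}$. The price of a nontrivial class is at least $1$, so we may assume $a^2\geq C\ell$ with $C$ large.

Take independent uniform signs $\omega_1,\ldots,\omega_G$. The $g$th pair of coefficients has common value $\omega_ga/2$. Its variances are $(1,a^2)$ if $\omega_g=-1$, and $(a^2,1)$ otherwise. By (\ref{lr}), for either sign, the law of the data of this pair dominates $(ea)^{-N}=1/G$ times
\[
\N(-a/2,1)^{\otimes N}\otimes\N(a/2,1)^{\otimes N}.
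\]
So with probability at least $1/2$, the data of some pair are drawn from this common component. Conditionally on the set of such pairs, and if it is not empty, their signs are independent of the data, and so is $\prod_g\omega_g$.

For the first claim, take the ball of vectors made of $G$ equal pairs with values in $[-a,a]$, followed by zeros. The Bayes risk is at least $a^2/8$. With known variances, using the precise member of each pair gives a risk of at most $C\ell$.

For the second claim, take the $2^G$ vectors above, with one further coefficient equal to $a\prod_g\omega_g$ and observed with a very large variance. This class is symmetric because $G$ is odd, and the Bayes risk is at least $a^2/3$. With known variances, reading each sign from the precise member of its pair gives a risk of at most $CM^2a^2e^{-a^2/8}\leq1$. \qed

\end{document}
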